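# A Sharp Compression Bound for Tensor Rank, and Its Failure for Border Rank

Claude

*Autonomous unpublished manuscript*

Abstract— **The canonical polyadic decomposition (CPD) of a generic rank-$R$ tensor with two dimensions at least $R$ can be found by decomposing an $R\times R\times 2$ core and solving linear systems. We show that small cores exist without any assumption on the tensor. Over an infinite field, every rank-$R$ tensor of order $K\ge2$ can be compressed along its modes to a $d_1\times\cdots\times d_K$ core of the same rank with $\sum_k(d_k-1)\le 2R-2$. If this bound is raised by $\min\{K-2,R-1\}$, the CPDs of the core correspond one-to-one to those of the tensor, and each lifts by linear algebra. The shape of the core depends on the tensor, and generic compressions of that shape succeed. The first bound is optimal for all $K$ and $R$. The second is optimal for $K\le3$ and for $K\ge3R-3$. For complex border rank no linear bound exists: preserving border rank $R$ can require $\Omega(R\log^{1/5}R)$ modes.**

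## I. Introduction

A canonical polyadic decomposition (CPD) expresses a tensor with as few rank-1 terms as possible [1], [2]. Pimentel-Alarcón [3] observed that for a generic rank-$R$ tensor with two dimensions at least $R$, the nonlinear part of this task involves only an $R\times R\times2$ core, whatever the order. An eigenvalue computation, as in [4], [5], decomposes the core, and linear systems give the rest. The argument does not apply when factors are aligned, when the rank exceeds the dimensions, or when the CPD is not unique.

This paper asks how large a core must be when nothing is assumed. We measure a $d_1\times\cdots\times d_K$ core by its *size* $\sum_k(d_k-1)$, so the core in [3] has size $2R-1$. Over any infinite field, we show that size $2R-2$ suffices to preserve the rank. Size $3R-3$ suffices to preserve all CPDs, and for third-order tensors $2R-1$ is enough. None of these three numbers can be lowered. We then show that complex border rank behaves differently: preserving it can require a number of modes that is superlinear in $R$.

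The usual compression before a CPD is to the multilinear rank [6], which gives size up to $K(R-1)$. Stronger random compressions have been justified under uniqueness conditions such as Kruskal's [7], [8]. Our proof builds on the splitting theorem of Lovitz and Petrov [9], which generalizes that condition. Worst-case reconstruction algorithms also pass to restrictions with few variables [10]–[12]. For border rank, Draisma and Kuttler [13] proved, without an explicit bound, that border rank at most $R$ can be tested on contractions to some number $p_0(R)$ of modes. To our knowledge, the sharp bounds for rank are new even in order three, and no superlinear lower bound on $p_0(R)$ was known.

### Organization of the paper

Section II derives the compression theorem, and Section III bounds the cost of the resulting algorithm. Section IV treats border rank. Section V gives the examples that prove optimality.

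### Notation

We write $[R]=\{1,\dots,R\}$ and use $\mathbf e_i$ for standard basis vectors. Rank-1 tensors are nonzero, and a family may contain repeated members. For a nonempty family $E$ of rank-1 tensors we use the following.

| Symbol | Meaning |
|---|---|
| $U_k(E)$ | span of the $k^{\rm th}$ factors of the members of $E$ |
| $\rho_k(E)$ | $\dim U_k(E)$ |
| $\sigma(E)$ | $\sum_k(\rho_k(E)-1)$ |

A property is *generic* if it holds outside the zero set of some nonzero polynomial.

## II. Model and Main Results

Consider a tensor $\mathcal X\in\mathbb F^{D_1\times\cdots\times D_K}$ of rank $R$, and fix one CPD

$$\mathcal X=\sum_{r=1}^R\mathcal X^r,\qquad \mathcal X^r=\bigotimes_{k=1}^K\mathbf u^{kr}.\tag{1}$$

We regard a CPD as an unordered set of rank-1 terms, and we identify $I\subseteq[R]$ with the family $\{\mathcal X^r\}_{r\in I}$. Our only assumption is the following.

**A1** The field $\mathbb F$ is infinite, $K\ge2$, and $R\ge1$.

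A *compression* is a map $\mathbf P=\mathbf P^1\otimes\cdots\otimes\mathbf P^K$ with $\mathbf P^k\in\mathbb F^{d_k\times D_k}$ and $d_k\ge1$. Its *shape* is $(d_1,\dots,d_K)$, its *size* is $\sum_k(d_k-1)$, and $\mathbf P\mathcal X$ is the *core*. Mode $k$ is *active* if $d_k\ge2$, so the number of active modes is at most the size. We call $\mathbf P$ *faithful* if the core has rank $R$ and applying $\mathbf P$ termwise is a bijection from the CPDs of $\mathcal X$ to those of the core. Subtensors would not serve our purpose, because deleting any slice of an $R\times\cdots\times R$ identity tensor lowers its rank.

We use three elementary facts.

- Any subfamily of a CPD is a CPD of its own sum.
- In a CPD, the $R$ products that omit a given mode are linearly independent. Otherwise one term could be absorbed into the others.
- Compression never raises rank. It preserves the rank of the sum of $E$ if each $\mathbf P^k$ is injective on $U_k(E)$.

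The idea is to remove one dimension at a time. If a removal changes the CPDs, then some terms of (1) take part in a linear relation, and such terms span few dimensions. We will show that above the stated size this cannot happen in every mode.

### Minimal relations

A nonempty family $E$ of rank-1 tensors is a *minimal relation* if it sums to zero and no nonempty proper subfamily does. We need two published results.

*Splitting theorem* [9, Corollary 10]. Every minimal relation satisfies $\sigma(E)\le|E|-2$. (The cited corollary says that otherwise $E$ splits into two nonempty parts with independent spans, and then each part sums to zero.)

*Matroid union theorem* [14, Chapter 42]. Matroids on a finite set $G$, with rank functions $r_1,\dots,r_K$, have pairwise disjoint bases if and only if $\sum_k(r_k(G)-r_k(A))\le|G\setminus A|$ for every $A\subseteq G$.

Combining these with the substitution method [15] gives a relative version of the splitting theorem.

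**Lemma 1.** *If $E$ is a minimal relation and $Z$ is a nonempty proper subfamily, then*

$$\sigma(E)-\sigma(Z)\ \le\ |E\setminus Z|-\operatorname{rank}\Big(\sum_{\mathcal Z\in Z}\mathcal Z\Big).$$

*Proof.* We first show that every nonempty $Y\subseteq E$ satisfies

$$\sigma(E)-\sigma(Y)\le|E\setminus Y|.\tag{2}$$

Assume $Y\ne E$. Since $\mathbb F$ is infinite, there are functionals $\varphi_k$ such that $\varphi=\bigotimes_k\varphi_k$ is nonzero on the sum of every nonempty proper subfamily of $E$. In particular, $\varphi_k$ vanishes on no factor, so $U_k(Y)\cap\ker\varphi_k$ is a hyperplane of $U_k(Y)$.

Take the quotient of each mode by this hyperplane. The sum of $Y$ becomes a single tensor of rank at most 1. Since $\varphi$ factors through the quotient, this tensor and the images of $E\setminus Y$ form a minimal relation with $|E\setminus Y|+1$ members. Its $k^{\rm th}$ factors span $\rho_k(E)-\rho_k(Y)+1$ dimensions. The splitting theorem gives (2).

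Now define matroids on $G=E\setminus Z$ by $r_k(A)=\rho_k(Z\cup A)-\rho_k(Z)$. Inequality (2) with $Y=Z\cup A$ is the hypothesis of the matroid union theorem. Hence there are disjoint sets $B_1,\dots,B_K\subseteq G$ such that the $k^{\rm th}$ factors of $B_k$ form a basis of $U_k(E)$ modulo $U_k(Z)$.

In each mode, project $U_k(E)$ onto $U_k(Z)$ along these factors. This fixes every member of $Z$ and annihilates at least $\sum_k|B_k|=\sigma(E)-\sigma(Z)$ members of $G$. The sum of $Z$ equals minus the sum of the surviving images of $G$, which bounds its rank as claimed. ∎

### Removing one dimension

For the next two lemmas, suppose that $\rho_k([R])=D_k$ for all $k$. We say that $I$ *spans* mode $k$ if $\rho_k(I)=D_k$.

Let $\epsilon\in\{0,1\}$ and $D_k\ge2$. An *$\epsilon$-obstruction* for mode $k$ is a set $I\subseteq[R]$ that spans mode $k$ and satisfies

$$\sigma(I)-\sigma(Z)\le2|I\setminus Z|+\epsilon\tag{3}$$

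for every nonempty $Z\subset I$ that does not span mode $k$. This notion depends only on the functions $\rho_1,\dots,\rho_K$.

**Lemma 2.** *Let $\mathbf Q:\mathbb F^{D_k}\to\mathbb F^{D_k-1}$ be surjective, and injective on $U_k(I)$ whenever $I$ does not span mode $k$. Apply $\mathbf Q$ in mode $k$. If this mode has no $0$-obstruction, then $\mathbf Q\mathcal X$ has rank $R$. If it has no $1$-obstruction, then in addition every CPD of $\mathbf Q\mathcal X$ is the image of a CPD of $\mathcal X$.*

*Proof.* Let $\{\mathcal Y^s\}$ be a CPD of $\mathbf Q\mathcal X$. The tensors $\mathbf Q\mathcal X^r$ are nonzero, and together with the tensors $-\mathcal Y^s$ they sum to zero. Partition them into minimal relations. For a part $E$ with index sets $I$ and $J$,

$$\sum_{r\in I}\mathbf Q\mathcal X^r=\sum_{s\in J}\mathcal Y^s .$$

The right side has rank $|J|$, so $|J|\le|I|$.

Suppose that $I$ does not span mode $k$. Then the left side has rank $|I|$, so $|J|=|I|$. Choose a right inverse of $\mathbf Q$ whose image contains $U_k(I)$. It lifts the terms $\mathcal Y^s$, $s\in J$, to rank-1 tensors with sum $\sum_{r\in I}\mathcal X^r$.

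Suppose instead that $I$ spans mode $k$. Then $\sigma(E)\ge\sigma(I)-1$. Let $Z\subset I$ be a nonempty set that does not span mode $k$. Its image has the same value of $\sigma$, and the sum of its image has rank $|Z|$. By Lemma 1,

$$\sigma(I)-1-\sigma(Z)\le|I\setminus Z|+|J|-|Z|=2|I\setminus Z|+|J|-|I|.$$

So $I$ is a $1$-obstruction, and it is a $0$-obstruction if $|J|<|I|$.

If there is no $0$-obstruction, every part has $|J|=|I|$, so the rank is $R$. If there is no $1$-obstruction, every part is of the first kind, so the whole CPD lifts. ∎

**Lemma 3.** *If every mode with $D_k\ge2$ has an $\epsilon$-obstruction, then*

$$\sum_k(D_k-1)\le2R-2+\epsilon\min\{K-2,R-1\}.\tag{4}$$

*Proof.* Fix an obstruction $I_k$ for each such mode. We build subsets of $[R]$, one after another. Call a mode *open* if $D_k\ge2$ and none of the sets built so far, including the current one, spans it.

To start a set $Y$, take an open mode $k$ and put $Y=\{r\}$ for some $r\in I_k$. As long as some open mode $k$ has $I_k\cap Y\neq\emptyset$, replace $Y$ by $Y\cup I_k$, and call this a *step*. When no step is possible, start a new set if an open mode remains. At that moment the obstructions of all open modes avoid $Y$. Hence the sets are pairwise disjoint.

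Consider a step that adds $n$ elements. The set $Z=I_k\cap Y$ is nonempty and does not span mode $k$, so $n=|I_k\setminus Z|\ge1$. Submodularity of each $\rho_l$, together with (3), gives

$$\sigma(Y\cup I_k)-\sigma(Y)\le\sigma(I_k)-\sigma(Z)\le2n+\epsilon.$$

Define the *gain* of the step as the increase of $\sum_l\rho_l(Y)$, where the sum runs over the modes that were open before the step. The gain is at most $2n+\epsilon$. It is at most $2n$ if no more than two modes were open.

Each mode $l$ with $D_l\ge2$ is eventually spanned by some set $Y$, and it stays open while $\rho_l(Y)$ rises from $1$ to $D_l$. So the total gain is at least $\sum_l(D_l-1)$.

On the other hand, the steps add at most $R-1$ elements in all, so there are at most $R-1$ steps. Each step closes a mode, so at most $K-2$ steps begin with three or more open modes. This gives (4). ∎

### The core and its lift

For each $k$, let $\mathbf G^k$ be a $\rho_k([R])\times D_k$ matrix with the following generic property: for all $j$ and $I$, its first $j$ rows map $U_k(I)$ onto a space of dimension $\min\{j,\rho_k(I)\}$.

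Start with the compression $\bigotimes_k\mathbf G^k$. It is an isomorphism on the spans of the factors, so it preserves the rank and all CPDs of its core lift.

While the size exceeds the right side of (4), Lemma 3 provides an active mode of the current core that has no $\epsilon$-obstruction. Take the first such mode and delete the last remaining row of its matrix. This deletion satisfies the hypothesis of Lemma 2. So the rank stays $R$, and the compressed terms of (1) remain a CPD. If $\epsilon=1$, all CPDs continue to lift.

The modes chosen depend only on the numbers $\min\{j,\rho_k(I)\}$. The final shape is therefore independent of the matrices $\mathbf G^k$. Generic matrices $\mathbf P^k$ of that shape can be completed to admissible $\mathbf G^k$, so the conclusions hold for them.

It remains to compute the lift. Let $\sum_r\bigotimes_k\hat{\mathbf u}^{kr}$ be a CPD of the core that lifts, and scale the factors $\mathbf v^{kr}$ of a lift so that $\mathbf P^k\mathbf v^{kr}=\hat{\mathbf u}^{kr}$. Let $\mathcal X_{(k)}$ denote $\mathcal X$ compressed in every mode except $k$. Listing mode $k$ first,

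$$\mathcal X_{(k)}=\sum_{r=1}^R\mathbf v^{kr}\otimes\bigotimes_{l\ne k}\hat{\mathbf u}^{lr}.\tag{5}$$

The products over $l\neq k$ are linearly independent, so this linear system determines the vectors $\mathbf v^{kr}$. In particular, the lift is unique. This completes the proof of our main result.

**Theorem 1.** *Assume* **A1**, *and let $\mathcal X$ be any tensor of order $K$ and rank $R$.*

*(i) There is a shape of size at most $2R-2$ such that a generic compression of that shape preserves the rank of $\mathcal X$.*

*(ii) There is a shape of size at most $2R-2+\min\{K-2,R-1\}$ such that a generic compression of that shape is faithful. Each CPD of the core lifts by solving* (5).

The theorem also gives a test that does not refer to the true rank. Suppose that a tensor has rank greater than $R$, and take a core of least size among those with rank greater than $R$. Splitting an active mode writes this core as a sum of two cores of smaller size, so its rank is at most $2R$. By Theorem 1(i) and minimality, its size is at most $4R-2$.

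**Corollary 1.** *Under* **A1**, *a tensor has rank at most $R$ if and only if all its cores of size at most $4R-2$ do.*

## III. Computational Complexity

The shape in Theorem 1 depends on $\mathcal X$, but there are few shapes to try. Algorithm 1 tries all of them, for real tensors.

**Algorithm 1: CPD of an arbitrary real tensor**

1. **Input:** a nonzero $\mathcal X\in\mathbb R^{D_1\times\cdots\times D_K}$.
2. For $R=1,2,\dots$, and for each shape with $d_k\le D_k$ that obeys the bound in Theorem 1(ii):
   - **PART 1: Compress.** Draw standard Gaussian matrices $\mathbf P^k$ and form the core.
   - **PART 2: Decompose.** Find an $R$-term decomposition of the core, if one exists.
   - **PART 3: Lift.** Solve (5) for every $k$, if possible.
3. **Output:** the first family $\{\mathbf v^{kr}\}$ with $\sum_r\bigotimes_k\mathbf v^{kr}=\mathcal X$.

No output can occur before $R$ reaches the rank. By Theorem 1(ii), an output occurs at that value with probability 1.

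Let $N=\prod_kD_k$, and discard the modes with $D_k=1$, so that $2^K\le N$. The number of shapes is at most $\binom{K+3R-3}{K}\le8^RN$. Each core has at most $8^R$ entries and at most $3R-3$ active modes, whose dimensions sum to less than $6R$.

Part 2 therefore asks for a real zero of one polynomial, the sum of the squared residuals. This polynomial has $O(R^2)$ variables and degree $O(R)$. A real zero of a polynomial of degree $\delta$ in $n$ variables can be found, or shown not to exist, with $\delta^{O(n)}$ arithmetic operations and comparisons. The zero is described through a root of a univariate polynomial of degree $\delta^{O(n)}$ [16]. The remaining steps are linear algebra in this representation. We obtain the following.

**Theorem 2.** *In exact real arithmetic, with probability 1, Algorithm 1 finds a CPD of any real rank-$R$ tensor with $N$ entries in $R^{O(R^2)}N^{O(1)}$ operations. The implied constants do not depend on the order.*

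Compression to the multilinear rank leaves up to $KR^2$ unknowns, whereas here there are $O(R^2)$ at every order. The algorithm of [12] has the dependence $2^{R^{O(1)}}$ on the rank. It is deterministic and needs only black-box access, neither of which we claim.

## IV. Handling Limits

From here to the end of this section, $\mathbb F=\mathbb C$. The *border rank* $\operatorname{brank}\mathcal X$ is the least $R$ such that $\mathcal X$ is a limit of tensors of rank at most $R$. We show that Theorem 1(i) has no analogue for border rank, even with a larger constant.

The key step is to find, for each $c\ge2$, a tensor $\mathcal H$ and a rank-1 tensor $\mathcal E$ with

$$\operatorname{brank}\big(\mathcal H\otimes\mathbf e_0^{\otimes c}+\mathcal E\otimes\mathbf e_1^{\otimes c}\big)\le\operatorname{brank}\mathcal H\le2^{O(c^5)}.\tag{6}$$

In words, a term that differs from $\mathcal H$ in $c$ new modes can be added at no cost. The idea that a border decomposition can carry an extra summand goes back to Schönhage [17] and to Coppersmith and Winograd [18]. Configurations supported at a single point also underlie the study of cactus rank [19]. Here we need a decomposition that has room for extra terms and is provably close to the shortest possible.

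Let $\mathbb K$ be the algebraically closed field of complex Puiseux series in $t$. A vector over $\mathbb K$ is *bounded* if it contains no negative powers of $t$. Its *limit* is then its constant term. We use two standard facts.

**L1** A complex tensor has border rank at most $R$ if and only if it is the limit of a bounded tensor of rank at most $R$ over $\mathbb K$ [15, Chapter 20].

**L2** The limits of the bounded points of an irreducible $s$-dimensional affine variety over $\mathbb K$ form a complex algebraic set, which is empty or of pure dimension $s$ [20, Section 4].

### A configuration with many vanishing entries

Put $g=2c$ and $n=2^{3g+1}$. In this construction all modes are $\mathbb C^{n+1}$, with coordinates $0,\dots,n$. The *degree* of an entry is its number of nonzero indices. The *depth* of a nonzero tensor is the least degree of a nonzero entry, and its *leading part* consists of its entries of that degree. A *point* is a tensor $\bigotimes_k(1,\boldsymbol\xi^k)$ with $\boldsymbol\xi^k\in\mathbb C^n$.

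Begin with $3g$ modes. Let $\gamma-1$ be the number of entries of degree less than $g$, so that $n^{g-1}\le\gamma\le n^g$. Choose $\gamma$ generic points, and let $S$ be their span. They have two properties.

First, the entries of a point are distinct monomials. So any $\gamma-1$ of the points are independent on the entries of degree less than $g$, and all $\gamma$ are independent on the entries of degree at most $g$. Hence, up to scale, $S$ contains exactly one nonzero tensor $\mathcal F$ of depth at least $g$. Its depth equals $g$, and all of its $\gamma$ coefficients are nonzero.

Second, the tangent spaces $T_1,\dots,T_\gamma$ to the cone of rank-1 tensors at these points are independent. To see this, merge the modes into three groups of $g$. In each group the $\gamma$ factors are independent, and we extend them to a basis. Then $T_r$ lies in the span of the basis tensors that have at least two of their three indices equal to $r$. These sets of basis tensors are disjoint.

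Now take $h$ copies of the $3g$ modes, where $h$ will be chosen below. Put

$$M=\gamma^h,\qquad \Delta=gh,\qquad \nu=1+3ghn.$$

For a parameter $p=(\mu_r,\boldsymbol\xi^{kr})\in\mathbb C^{M\nu}$, define

$$\pi(p)=\sum_{r=1}^M\mu_r\bigotimes_k(1,\boldsymbol\xi^{kr}).$$

Let $\pi_j$ and $\pi_{\le j}$ denote its parts of degree $j$ and of degree at most $j$. Expanding $\mathcal F^{\otimes h}$ gives a parameter $p_0$ with all $\mu_r\neq0$ and with $\pi_j(p_0)=0$ for $j<\Delta$.

Let $\kappa$ be the dimension of the kernel of the differential of $\pi_{\le\Delta}$ at $p_0$. We claim that

$$\kappa\le h\,(n+1)^{3g}(h\gamma)^{2g}.\tag{7}$$

The tangent spaces at the $M$ points of $p_0$ lie in the independent spaces $T_{r_1}\otimes\cdots\otimes T_{r_h}$. Since all weights are nonzero, the differential of $\pi$ is injective. Its image lies in the span $W$ of the $h$-fold products that have at least $h-1$ factors in $S$. So $\kappa$ is at most the dimension of the subspace of $W$ whose entries of degree at most $\Delta$ vanish.

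Choose a basis of $S$ with independent leading parts, and extend it to a basis of all $3g$-mode tensors with the same property. The $h$-fold products of this basis again have independent leading parts. It therefore suffices to count the products in $W$ whose depth exceeds $gh$.

One basis element of $S$ has depth $g$, and the others have smaller depth. A product that we count must thus have one factor outside $S$, and this factor has depth at most $3g$. It follows that fewer than $2g$ of the remaining factors have depth below $g$. Counting the positions and values of these exceptional factors gives (7).

Finally, let $\ell$ be the number of entries of degree at most $\Delta-2h$. Then

$$\ell\le2^{3gh}n^{(g-2)h}=2^{-h}n^{(g-1)h}\le2^{-h}M.$$

By (7), $\log(\kappa+1)=O(c^3+c\log h)$. So we may choose $h=O(c^3)$ such that $m:=\kappa+1$ satisfies

$$2c\ell m\le M=2^{O(c^5)}.\tag{8}$$

### A limit with large border rank

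For $p\in\mathbb K^{M\nu}$, let

$$\pi^t(p)=t^{-\Delta}\sum_{r=1}^M\mu_r\bigotimes_k(1,t\boldsymbol\xi^{kr})=\sum_jt^{j-\Delta}\pi_j(p).\tag{9}$$

The graph of $\pi^t$ is irreducible of dimension $M\nu$. Its point over $p_0$ is bounded, with limit $(p_0,\pi_\Delta(p_0))$. By **L2**, this limit lies on an irreducible variety $Y$ of dimension $M\nu$ that consists of limits of the graph.

Every $(p,\mathcal Z)\in Y$ has $\pi_j(p)=0$ for $j<\Delta$, and $\pi_\Delta(p)$ is the part of $\mathcal Z$ of degree $\Delta$. So $\pi_{\le\Delta}$ is constant on each fiber of the projection $(p,\mathcal Z)\mapsto\mathcal Z$. The fiber through $(p_0,\pi_\Delta(p_0))$ therefore has local dimension at most $\kappa$, and the image of $Y$ has dimension at least $M\nu-\kappa$.

The tensors of border rank at most $M-m$ form a variety of dimension at most $(M-m)\nu$, which is smaller. Take a generic point of $Y$. It gives a bounded $p=(\mu_r,\boldsymbol\xi^{kr})\in\mathbb K^{M\nu}$ in which every $\mu_r$ has a nonzero limit, and for which $\pi^t(p)$ has a limit $\mathcal Z_0$ with

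$$\operatorname{brank}\mathcal Z_0>M-m.\tag{10}$$

### Attaching terms at no cost

In the next lemma, products of vectors are taken entrywise, and $\langle\mathbf a\rangle=\sum_r\mu_ra_r$.

**Lemma 4.** *Let $B=2c\ell$. Let $\mu_1,\dots,\mu_B\in\mathbb K$ be bounded with nonzero limits, and let $L\subseteq\mathbb K^B$ be a subspace of dimension at most $\ell$. There are bounded $\boldsymbol\omega,\boldsymbol\eta\in\mathbb K^B$ such that $\langle\boldsymbol\omega^{c-1}\boldsymbol\eta\rangle=1$ and, for all $\mathbf q\in L$,*

$$\langle\mathbf q\boldsymbol\omega^j\rangle=0\quad(1\le j\le c-1),\qquad\langle\mathbf q\boldsymbol\omega^j\boldsymbol\eta\rangle=0\quad(0\le j\le c-2).$$

*Proof.* The conditions that involve only $\boldsymbol\omega$ define an algebraic set $V$. It has a component through $\mathbf 0$ of dimension at least $B-(c-1)\ell=(c+1)\ell$.

Let $V'$ be the closure of the set of all $\boldsymbol\omega$ that satisfy $\boldsymbol\omega^{c-1}=\sum_{j=0}^{c-2}\mathbf q_j\boldsymbol\omega^j$ for some $\mathbf q_j\in L$. Each choice of the $\mathbf q_j$ allows finitely many $\boldsymbol\omega$, so $\dim V'\le(c-1)\ell$. By **L2**, there is a bounded $\boldsymbol\omega\in V$ whose limit is not the limit of any bounded point of $V'$.

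Put $L'=\sum_{j=0}^{c-2}L\boldsymbol\omega^j$. We claim that no element of $L'$ differs from $\boldsymbol\omega^{c-1}$ by a vector with limit zero. Otherwise, for some $\mathbf q_j\in L$, each monic polynomial $z^{c-1}-\sum_jq_{jr}z^j$ would take at $\omega_r$ a value with limit zero. Factoring this polynomial gives a root with the same limit as $\omega_r$. These roots form a point of $V'$, which is a contradiction.

Let $O$ be the valuation ring of bounded series. The module $O^B/(L'\cap O^B)$ is finitely generated and torsion-free, hence free. By the claim, the image of $\boldsymbol\omega^{c-1}$ in it has an invertible coordinate. So there is a functional with bounded coefficients $\lambda_r$ that vanishes on $L'$ and equals $1$ on $\boldsymbol\omega^{c-1}$. Take $\eta_r=\lambda_r/\mu_r$. ∎

By (8), we can choose $m$ disjoint blocks of $2c\ell$ terms in (9). Apply Lemma 4 to each block. Here $L$ is spanned by the entries of degree at most $\Delta-2h$ of $\bigotimes_k(1,\boldsymbol\xi^{kr})$, viewed as functions of $r$.

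For each block, append a group of $c$ new modes of dimension two. A term $r$ of the block receives the factor $(1,t^{2h}\omega_r)$ in the first $c-1$ of these modes and $(1,t^{2h}\eta_r)$ in the last. Terms outside the block receive $(1,0)$.

The result still has $M$ terms. Consider an entry that has degree $j$ in the old modes, and let $A$ be the set of new modes in which its index is $1$. It equals $t^{j+2h|A|-\Delta}$ times a bounded sum. There are four cases.

- If $A$ is empty, the entry tends to the corresponding entry of $\mathcal Z_0$.
- If $A$ meets two groups, the sum is zero.
- If $A$ is a nonempty proper part of one group, the sum is zero for $j\le\Delta-2h$, by Lemma 4. For larger $j$ the exponent is positive.
- If $A$ is a whole group, the exponent is $j$, because $2hc=\Delta$. The limit is $1$ for $j=0$ and $0$ otherwise.

Define $\mathcal Z_{i+1}=\mathcal Z_i\otimes\mathbf e_0^{\otimes c}+\mathcal E_i\otimes\mathbf e_1^{\otimes c}$, where $\mathcal E_i=\mathbf e_0\otimes\cdots\otimes\mathbf e_0$ has the format of $\mathcal Z_i$. The limit just computed is $\mathcal Z_m$, so $\operatorname{brank}\mathcal Z_m\le M$ by **L1**.

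In view of (10), the border rank fails to increase at one of the $m$ steps, say from $\mathcal Z_i$ to $\mathcal Z_{i+1}$. Also, $\mathcal Z_i$ is a core of $\mathcal Z_m$, so its border rank is at most $M$. This proves (6), with $\mathcal H=\mathcal Z_i$ and $\mathcal E=\mathcal E_i$.

### Many modes restore the cost

**Lemma 5.** *Let $b\ge2$ and $\mathcal E\neq0$. If $\mathcal Y\otimes\mathbf e_0^{\otimes b}+\mathcal E\otimes\mathbf e_1^{\otimes b}$ has border rank $s\le b$, then $\operatorname{brank}\mathcal Y\le s-1$.*

*Proof.* By **L1**, the tensor is the limit of some $\sum_{r=1}^s\mathcal A^r\otimes\bigotimes_{k=1}^b(\alpha_{kr},\beta_{kr})$ with nonzero terms.

Suppose that $\beta_{kr}\ne0$ and $\alpha_{kr}/\beta_{kr}$ is bounded for some $k$ and $r$. Contract mode $k$ with $(1,-\alpha_{kr}/\beta_{kr})$, and the other $b-1$ modes with $(1,0)$. Term $r$ disappears and the limit is $\mathcal Y$, which proves the bound.

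Otherwise we may rescale all these factors to $(1,w_{kr})$, where each $w_{kr}$ has limit zero. For $A\subseteq[b]$, the tensor $\mathcal M_A=\sum_r\mathcal A^r\prod_{k\in A}w_{kr}$ is bounded, and $\mathcal M_{[b]}$ has limit $\mathcal E$. Choose a surjection $f:[b]\to[s]$. Then

$$\sum_{r=1}^s\mathcal A^r\prod_{k=1}^b\big(w_{kr}-w_{k,f(k)}\big)=0.$$

Expanding the product writes $\mathcal M_{[b]}$ as a combination of the other $\mathcal M_A$, with coefficients that have limit zero. Hence $\mathcal E=0$, which is a contradiction. ∎

Given a large $R$, choose $c=\Theta(\log^{1/5}R)$ so that (6) holds with $\operatorname{brank}\mathcal H\le R/2$. Put $s=R-\operatorname{brank}\mathcal H$, and append $s$ groups of $R$ two-dimensional modes. Let

$$\mathcal X=\mathcal H\otimes\mathbf e_0^{\otimes Rs}+\sum_{i=1}^s\mathcal E\otimes\mathcal G^i,$$

where the rank-1 tensor $\mathcal G^i$ has factor $\mathbf e_1$ in the modes of group $i$ and factor $\mathbf e_0$ elsewhere. Clearly $\operatorname{brank}\mathcal X\le R$. Applying Lemma 5 once for each group gives equality.

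Now take a compression with fewer than $(c+1)s$ active modes. Some group $i$ has at most $c$ active modes. The image of $\mathcal H\otimes\mathbf e_0^{\otimes Rs}+\mathcal E\otimes\mathcal G^i$ is then, up to constant tensor factors, a core of the tensor in (6). Indeed, the scalars produced by the inactive modes of the group can be absorbed into one of its $c$ remaining modes.

This image has border rank at most $\operatorname{brank}\mathcal H$, and the other terms add at most $s-1$. So the core of $\mathcal X$ has border rank less than $R$. Since $s\ge R/2$, we have proved the following.

**Theorem 3.** *There is a constant $a>0$ such that, for every sufficiently large $R$, some complex tensor has border rank $R$, while all its cores with fewer than $aR\log^{1/5}R$ active modes have smaller border rank. In particular, over $\mathbb C$, the number of modes in the Draisma–Kuttler theorem satisfies $p_0(R)=\Omega(R\log^{1/5}R)$.*

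## V. Examples

We return to an arbitrary infinite field and show that Theorem 1 is optimal, even if non-generic compressions are allowed. Let $R\ge2$. Any example can be padded to a higher order with modes of dimension one.

### Preserving the rank

The $R\times R$ identity matrix needs $d_1,d_2\ge R$, and hence size $2R-2$. This makes Theorem 1(i) optimal for every $K$, and Theorem 1(ii) optimal for $K=2$.

The bound is also optimal as a count of modes. For $c\ge2$, take $R-1$ groups of $c$ two-dimensional modes, and let

$$\mathcal S_c=\mathcal G^0+\mathcal G^1+\cdots+\mathcal G^{R-1}.$$

Here $\mathcal G^0=\mathbf e_0\otimes\cdots\otimes\mathbf e_0$, and $\mathcal G^i$ has $\mathbf e_1$ in place of $\mathbf e_0$ on group $i$. The unfolding that separates one mode of each group from the remaining modes has rank $R$, so $\mathcal S_c$ has rank $R$.

If group $i$ has at most one active mode, the image of $\mathcal G^0+\mathcal G^i$ has rank at most 1, and the rank drops. So $\mathcal S_2$ needs $2R-2$ active modes.

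### Preserving all decompositions

Merge the modes of $\mathcal S_3$ into three sets, each containing one mode from every group. All three factor matrices have full column rank, so the CPD is unique [8].

If group $i$ has at most two active modes, the image of $\mathcal G^0+\mathcal G^i$ is a matrix, up to constant tensor factors. That matrix either has rank below 2 or has infinitely many CPDs. So a faithful compression needs $3R-3$ active modes, and Theorem 1(ii) is optimal for $K\ge3R-3$.

For $K=3$, consider

$$\mathcal X=\sum_{r<R}\mathbf e_r\otimes\mathbf e_r\otimes\mathbf e_1+\mathbf e_R\otimes\mathbf e_R\otimes\mathbf e_2 .$$

Its matrix pencil has determinant $z_1^{R-1}z_2$. So every CPD has $R-1$ third factors parallel to $\mathbf e_1$, and its remaining term is $\mathbf e_R\otimes\mathbf e_R\otimes\mathbf e_2$. Let $\mathbf P$ be faithful.

If $\mathbf P^3$ had rank 1, the core would be a matrix of rank $R$ times a fixed vector. No term is common to all CPDs of such a tensor. So $\mathbf P^3$ has rank 2.

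The matrix $\sum_{r<R}\mathbf P^1\mathbf e_r\otimes\mathbf P^2\mathbf e_r$ has rank $R-1$. If $\mathbf P^1$ had rank less than $R$, this matrix would have a CPD with a term $\mathbf P^1\mathbf e_R\otimes\mathbf b$. Two terms of a CPD of the core would then share their first factor. They could be rewritten with a third factor parallel to $\mathbf P^3(\mathbf e_1+\mathbf e_2)$, and the resulting CPD would not lift.

So $\mathbf P^1$ has rank $R$, and by symmetry so does $\mathbf P^2$. The size is at least $2R-1$, and Theorem 1(ii) is optimal for $K=3$.

## VI. Conclusions

The reduction in [3] to a small core followed by linear algebra does not need genericity or a bound on the rank. Over an infinite field, every tensor has a core of size at most $2R-2$ with the same rank, and a core of size at most $3R-3$ with the same CPDs. Both numbers are optimal. Complex border rank has no such linear bound.

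Several questions remain open. We find the shape of the core by enumeration, and we do not know whether it can be found in time polynomial in $R$. The best size of a faithful core is undetermined for $3<K<3R-3$. Theorem 1 concerns exact tensors and gives no stability under noise. Finally, we have not optimized the exponent $1/5$, and the true growth of $p_0(R)$ is unknown.

## References

[1] F. Hitchcock, *The expression of a tensor or a polyadic as a sum of products*, Journal of Mathematics and Physics, 1927.

[2] T. Kolda and B. Bader, *Tensor decompositions and applications*, SIAM Review, 2009.

[3] D. Pimentel-Alarcón, *A simpler approach to low-rank tensor canonical polyadic decomposition*, Allerton Conference on Communication, Control, and Computing, 2016.

[4] R. Harshman, *Foundations of the PARAFAC procedure*, UCLA Working Papers in Phonetics, 1970.

[5] S. Leurgans, R. Ross and R. Abel, *A decomposition for three-way arrays*, SIAM Journal on Matrix Analysis and Applications, 1993.

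[6] J. Carroll, S. Pruzansky and J. Kruskal, *CANDELINC: A general approach to multidimensional analysis of many-way arrays with linear constraints on parameters*, Psychometrika, 1980.

[7] N. Sidiropoulos, E. Papalexakis and C. Faloutsos, *Parallel randomly compressed cubes*, IEEE Signal Processing Magazine, 2014.

[8] J. Kruskal, *Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics*, Linear Algebra and its Applications, 1977.

[9] B. Lovitz and F. Petrov, *A generalization of Kruskal's theorem on tensor decomposition*, Forum of Mathematics, Sigma, 2023. Numbering as in arXiv:2103.15633.

[10] V. Bhargava, S. Saraf and I. Volkovich, *Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits*, ACM Symposium on Theory of Computing, 2021.

[11] S. Peleg, A. Shpilka and B. L. Volk, *Tensor reconstruction beyond constant rank*, Innovations in Theoretical Computer Science, 2024.

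[12] V. Bhargava and D. Shringi, *Faster & deterministic FPT algorithm for worst-case tensor decomposition*, International Colloquium on Automata, Languages, and Programming, 2025.

[13] J. Draisma and J. Kuttler, *Bounded-rank tensors are defined in bounded degree*, Duke Mathematical Journal, 2014.

[14] A. Schrijver, *Combinatorial optimization: Polyhedra and efficiency*, Springer, 2003.

[15] P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic complexity theory*, Springer, 1997.

[16] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in real algebraic geometry*, Springer, 2006.

[17] A. Schönhage, *Partial and total matrix multiplication*, SIAM Journal on Computing, 1981.

[18] D. Coppersmith and S. Winograd, *On the asymptotic complexity of matrix multiplication*, SIAM Journal on Computing, 1982.

[19] A. Bernardi and K. Ranestad, *On the cactus rank of cubic forms*, Journal of Symbolic Computation, 2013.

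[20] B. Osserman and S. Payne, *Lifting tropical intersections*, Documenta Mathematica, 2013.
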